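# Verification of Delay Coobservability of Discrete-Event Systems with Delay-Independent Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Delay coobservability is the observation condition for controlling a discrete-event system (DES) by $n$ local supervisors over channels with bounded delays. For a specification with $r$ states, event set $\Sigma$, and delays at most $N$, the best earlier test known to us takes time $O(n|\Sigma|^2r^{n+1}(N+1)^2)$. We remove the dependence on $N$ for every $n$. For fixed $n$, our test takes time $O(|\Sigma|r^{n+1})$, the cost of the classical test without delays. The exponent $n+1$ can further be replaced by $\kappa+1$, where $\kappa\le n$ is an explicit function of $r$ and the delay bounds. For fixed $n$ and delay bounds that are fixed rational powers of $r$, with $\kappa\ge1$, a smaller exponent would also improve the exponent for intersecting $\kappa+1$ deterministic automata. For fixed $n$, we also compute all tolerable delay vectors in polynomial time and show that the worst-case number of minimal intolerable vectors is $\Theta(r^{n(n-1)/2})$. Finally, we verify delay $K$-codiagnosability within a time bound independent of $K$ and the delays.

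*Index Terms*—DESs, delay coobservability, verification, computational complexity, delay $K$-codiagnosability.

## I. Introduction

A supervisor with partial observation can enforce a specification only if its observations determine the required control decisions. This requirement is expressed by observability [1] for one supervisor and by coobservability [2] for several. Coobservability is tested on a product automaton, the $M$-machine [3]. For $n$ supervisors and a specification given as an $r$-state sub-automaton of the plant, this product has $O(n|\Sigma|r^{n+1})$ transitions. The problem is PSPACE-complete when $n$ is part of the input [4].

When the supervisors are connected to the plant by a network, their information may be out of date [5]. Xu, Shu, and Lin [6] introduced delay coobservability for this setting. Together with controllability and a closure condition, it characterizes the existence of decentralized nonblocking supervisors that achieve the specification under bounded delays.

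The first test for this property [7] is exponential in the largest delay bound $N$. Hou, Li, Ji, Wang, and Weng [8] reduced the cost to $O(n|\Sigma|^2r^{n+1}(N+1)^2)$, and we know of no better bound. They build up to $N+1$ verifiers for each controllable event, each with an event counter in its state. Later work on diagnosis under transmission delays also records delay values in the state [9].

In this paper, we keep the delays out of the state space. A delay bound becomes a deadline on a transition, and the states reachable without missing a deadline are found in linear time. We also share the search among the controllable events and discard supervisors that are too slow to matter. Order the delay bounds as $N_1\le\dots\le N_n$, and let

$$\kappa=\max\{k\in\{0,\dots,n\}: N_j<r^j\text{ for all }1\le j\le k\}.\tag{1}$$

In the cost model of [8], our test takes time

$$O\big(\mu(\kappa+1)|\Sigma|r^{\kappa+1}\big),\qquad \mu=\min\Big\{|\Sigma_c|,\ 2^\kappa,\ 1+\frac{\kappa|\Sigma_c|}{r}\Big\},\tag{2}$$

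where $\Sigma_c$ is the set of controllable events. Thus the factor $(N+1)^2$ disappears in all cases. If $n$ is fixed, or if $n|\Sigma_c|\le r$, a factor $|\Sigma|$ disappears as well, and the cost is at most of the order of the $M$-machine bound. A reduction shows that, for fixed $n$, the exponent $\kappa+1$ cannot be lowered without a corresponding improvement for the intersection of deterministic automata.

We then give two applications. The first describes all delay vectors that a system tolerates, with matching unconditional bounds, for fixed $n$, on the number of minimal intolerable vectors. The second is a test for the delay $K$-codiagnosability of [8] whose time bound involves neither $K$ nor the delays.

Section II fixes the model. Section III constructs the verifiers, and Section IV proves (2) and the reduction. Sections V and VI contain the applications, and Section VII concludes.

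## II. Preliminaries

### A. System model

The plant is a deterministic finite automaton $G$ with state set $Q$, event set $\Sigma$, partial transition function $\delta$, and initial state $q_0$. Generated and marked languages are denoted by $\mathcal L(\cdot)$ and $\mathcal L_m(\cdot)$. The specification is an accessible sub-automaton $H$ of $G$, with state set $Q_H$ and transition function $\delta_H$. We write $r=|Q_H|$ and abbreviate $\delta_H(q_0,s)$ to $\delta_H(s)$. The prefix of $s$ of length $\max\{0,|s|-m\}$ is $s_{-m}$.

Supervisor $i\in I=\{1,\dots,n\}$ observes $\Sigma_{o,i}$ through the natural projection $P_i$ and controls $\Sigma_{c,i}$. Let $\Sigma_c=\bigcup_i\Sigma_{c,i}$, assumed nonempty, and let $I^c(\sigma)=\{i:\sigma\in\Sigma_{c,i}\}$. Supervisor $i$ has a delay bound $N_i\in\mathbb N$, so its possible observations after $s$ are

$$\Theta_i(s)=\{P_i(s_{-m}):0\le m\le N_i\}.$$

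In the control problem of [6], $N_i$ is the sum of the bounds on observation and control delays.

### B. Delay coobservability

**Definition 1** ([6]). $\mathcal L(H)$ is *delay coobservable* w.r.t. $N_1,\dots,N_n$ and $\mathcal L(G)$ if, whenever $s\in\mathcal L(H)$, $\sigma\in\Sigma_c$, and $s\sigma\in\mathcal L(G)\setminus\mathcal L(H)$, some $i\in I^c(\sigma)$ satisfies $\Theta_i(s)\cap\Theta_i(t)=\emptyset$ for all $t$ with $t\sigma\in\mathcal L(H)$.

Let $h_\sigma(q)$ be the least $|v|$ for which $\delta_H(q,v\sigma)$ is defined. This number is infinite or at most $r-1$. Put

$$A_{\sigma,i}=\{q\in Q_H:h_\sigma(q)\le N_i\},$$

and let $B_\sigma$ be the set of states of $H$ at which $\sigma$ is defined in $G$ but not in $H$.

For given $\sigma$ and $s$, a *witness for $i$* is a pair $(s_i,m_i)$ with $s_i\in\mathcal L(H)$ and

$$0\le m_i\le\min\{N_i,|s|\},\qquad P_i(s_i)=P_i(s_{-m_i}),\qquad \delta_H(s_i)\in A_{\sigma,i}.$$

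For $J\subseteq I$, a string $s\in\mathcal L(H)$ is a *$(\sigma,J)$-conflict* if $\delta_H(s)\in B_\sigma$ and every $i\in J$ has a witness. The next lemma is [8, Theorem 1] in this notation.

**Lemma 1.** *Delay coobservability fails iff a $(\sigma,I^c(\sigma))$-conflict exists for some $\sigma\in\Sigma_c$.*

*Proof.* Suppose $t\sigma\in\mathcal L(H)$ and $P_i(t_{-m})\in\Theta_i(s)$ with $m\le N_i$. Then $h_\sigma(\delta_H(t_{-m}))\le m$, so $s_i=t_{-m}$ gives a witness for $i$. Conversely, given a witness, choose $v$ with $|v|\le N_i$ and $s_iv\sigma\in\mathcal L(H)$. Then $P_i(s_i)\in\Theta_i(s)\cap\Theta_i(s_iv)$. The lemma follows by negating Definition 1. ∎

## III. Verification of Delay Coobservability

A *verifier* is a finite directed multigraph with an initial state $x_0$, in which each transition $a$ has a *length* $c(a)\in\{0,1\}$ and a *deadline* $b(a)\in\mathbb N\cup\{\infty\}$. A path $\pi=a_1\cdots a_h$ from $x_0$ is *timely* if

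$$c(a_j)+\dots+c(a_h)\le b(a_j)\qquad(1\le j\le h).\tag{3}$$

Its *slack* $\lambda(\pi)$ is the minimum over $j$ of the right side of (3) minus the left side. The empty path has slack $\infty$. Thus $\pi$ is timely iff $\lambda(\pi)\ge0$, and

$$\lambda(\pi a)=\min\{\lambda(\pi),b(a)\}-c(a).\tag{4}$$

By (4), only the largest slack at each state matters. We therefore visit states in decreasing order of slack. This is Dijkstra's method for a monotone path cost (compare [10]), implemented with buckets as in [11]. Below, $D$ is a sorted list containing all finite deadlines.

**Algorithm 1.** The algorithm keeps a level $\ell$, two lists of states $C,C'$, and a list of transitions $W_b$ for each $b\in D$. To *fire* $a$ is to append its target to $C'$ if $c(a)=1$ and $\ell<\infty$, and to $C$ otherwise.

1. Set $\ell=\infty$ and $C=\{x_0\}$. All other lists are empty.
2. If $\ell\in D$, fire every transition in $W_\ell$.
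3. While $C$ is nonempty, remove a state $x$ from it. If $x$ is unvisited, visit it and examine each outgoing transition $a$: fire $a$ if $b(a)\ge\ell$, and otherwise append $a$ to $W_{b(a)}$.
4. If $\ell=0$, stop. If $C'$ is nonempty, move its contents to $C$ and decrease $\ell$ by one. Otherwise, set $\ell$ to the largest element of $D$ below $\ell$, stopping if there is none. Return to Step 2.

**Lemma 2.** *Algorithm 1 visits exactly the endpoints of timely paths. Its running time is linear in $|D|$ plus the size of the verifier.*

*Proof.* When $a$ is fired at level $\ell$, we have $b(a)\ge\ell$, and its source was visited at a level at least $\ell$. By (4) and induction, every state in $C$ ends a path of slack at least $\ell$, and every state in $C'$ ends a path of slack at least $\ell-1$. Levels are nonnegative, so every visited state ends a timely path.

Conversely, we show by induction that the endpoint of a timely path $\pi$ is visited at a level at least $\lambda(\pi)$. This holds for the empty path. If $\pi a$ is timely, then so is $\pi$, and its endpoint is visited at some level $\ell_0\ge\lambda(\pi)$. No element of $D$ is skipped, so $a$ is fired at level $\ell_1=\min\{\ell_0,b(a)\}$. Since $\ell_1-c(a)\ge\lambda(\pi a)\ge0$, the target of $a$ is removed from $C$ at level $\ell_1-c(a)$. It is visited then or earlier.

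Each transition is examined and fired at most once. Each change of level is charged to a fired transition or to an element of $D$. This gives the time bound. ∎

We first treat one event. For $\sigma\in\Sigma_c$ and $J\subseteq I$, the verifier $V_{\sigma,J}$ has states $(q,(q_i)_{i\in J})\in Q_H^{|J|+1}$. Initially all components equal $q_0$. There are two types of transitions, each present when the values of $\delta_H$ that it uses are defined.

1. *Local transitions.* For $i\in J$ and $e\notin\Sigma_{o,i}$, replace $q_i$ by $\delta_H(q_i,e)$. The length is $0$ and the deadline is $\infty$.
2. *Plant transitions.* Let $e\in\Sigma$ and $b\in\{N_i:i\in J\}\cup\{\infty\}$. Component $i$ is *held* if $N_i\ge b$ and $q_i\in A_{\sigma,i}$. Replace $q$ by $\delta_H(q,e)$. Replace $q_i$ by $\delta_H(q_i,e)$ for every $i$ that observes $e$ and is not held. The length is $1$ and the deadline is $b$.

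A path *spells* the string of events on its plant transitions. A state is *bad* if $q\in B_\sigma$ and $q_i\in A_{\sigma,i}$ for all $i\in J$.

**Remark 1.** Holding a component once it lies in $A_{\sigma,i}$ is an idea of [8] (case $\mathrm C_5$ there). In [8], a counter in the state decides when holding is allowed. Here the deadline does this.

**Example 1.** Let $H$ be the chain $0\xrightarrow{\alpha}1\xrightarrow{\beta}2\xrightarrow{\alpha}3$ with a self-loop $\gamma$ at $0$, and let $G$ also contain $3\xrightarrow{\gamma}4$. Two supervisors control $\gamma$, with $\Sigma_{o,1}=\{\beta\}$ and $\Sigma_{o,2}=\{\alpha\}$. Then $B_\gamma=\{3\}$ and $A_{\gamma,i}=\{0\}$.

For $(N_1,N_2)=(2,3)$, the path $(0,0,0)\to(1,0,0)\to(2,0,0)\to(3,0,0)$ with deadlines $3,2,2$ has successive slacks $2,1,0$. It is timely and ends in a bad state. For $(N_1,N_2)=(2,2)$, holding component 2 at the first $\alpha$ requires deadline $2$, which is missed.

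**Proposition 1.** *A string $s$ is a $(\sigma,J)$-conflict iff it is spelled by a timely path of $V_{\sigma,J}$ that ends in a bad state.*

*Proof.* ($\Leftarrow$) Clearly $\delta_H(s)\in B_\sigma$. Until component $i$ is first held, its moves form a string $s_i\in\mathcal L(H)$ with the same projection under $P_i$ as the string spelled so far.

Suppose it is first held by a transition with deadline $b$, when $m$ plant transitions remain, including that one. Then $m\le b\le N_i$ and $\delta_H(s_i)\in A_{\sigma,i}$, so $(s_i,m)$ is a witness. If it is never held, then $(s_i,0)$ is a witness because the last state is bad.

($\Rightarrow$) Choose witnesses $(s_i,m_i)$. We execute $s$ by plant transitions. When $m\ge1$ events remain, we use the least available deadline $b\ge m$. The path is then timely, and component $i$ is held iff $m\le N_i$ and $q_i\in A_{\sigma,i}$.

Until it is first held, component $i$ *follows* $s_i$ in this sense. After a prefix $u$ of $s_{-m_i}$ has been spelled, local transitions bring it to $\delta_H(t)$, where $t$ is the longest prefix of $s_i$ with $P_i(t)=P_i(u)$. This is always possible: if $ue$ is a prefix of $s_{-m_i}$ and $e\in\Sigma_{o,i}$, then $te$ is a prefix of $s_i$. At $u=s_{-m_i}$ we have $t=s_i$.

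Once held, the component takes no more local transitions, so it remains held. If $m_i\ge1$, it is held at the latest when $m=m_i$. If it is never held, then $m_i=0$ and it ends at $\delta_H(s_i)$. In either case it ends in $A_{\sigma,i}$. ∎

The size of $V_{\sigma,J}$ bounds the length of a shortest conflict. This lets us discard slow supervisors. Let $\Sigma_c'$ be the set of controllable events that label some transition of $H$.

**Proposition 2.** *Let $\sigma\in\Sigma_c'$ and $J\subseteq J'\subseteq I$. Suppose that $N_i\ge r^{|J|+1}-1$ for all $i\in J'\setminus J$. Then a $(\sigma,J')$-conflict exists iff a $(\sigma,J)$-conflict exists.*

*Proof.* Every $(\sigma,J')$-conflict is a $(\sigma,J)$-conflict. For the converse, take a timely path to a bad state of $V_{\sigma,J}$ with the fewest transitions. Deleting a cycle increases none of the sums in (3), so this path repeats no state. It therefore spells a $(\sigma,J)$-conflict $s$ with $|s|\le r^{|J|+1}-1$.

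For $i\in J'\setminus J$, we have $|s|\le N_i$ and $h_\sigma(q_0)\le r-1\le N_i$. Hence $(\varepsilon,|s|)$ is a witness for $i$. ∎

Now number the supervisors so that $N_1\le\dots\le N_n$, define $\kappa$ by (1), and put

$$I_\kappa=\{1,\dots,\kappa\},\qquad J_\sigma=I^c(\sigma)\cap I_\kappa.$$

We next construct one verifier $V$ that serves all events. Its states are $(q,q_1,\dots,q_\kappa,F)$, where $F\subseteq I_\kappa$ is the set of *frozen* components. The initial state is $(q_0,\dots,q_0,\emptyset)$. The transitions are as follows.

1. *Local transitions* are as above, for $i\notin F$.
2. A *plant transition* on $e$ advances $q$ and every $q_i$ with $i\notin F$ and $e\in\Sigma_{o,i}$. It has length $1$ and deadline $\infty$.
3. A *freezing transition* adds one index $i\notin F$ to $F$. It has length $0$ and deadline $N_i$.

**Proposition 3.** *A timely path of $V$ ends in $(q,q_1,\dots,q_\kappa,I_\kappa)$ iff there are $s,s_1,\dots,s_\kappa\in\mathcal L(H)$ with $\delta_H(s)=q$, $\delta_H(s_i)=q_i$, and $P_i(s_i)\in\Theta_i(s)$ for all $i\in I_\kappa$.*

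*Proof.* ($\Rightarrow$) Let the path spell $s$, and let $s_i$ consist of the moves of component $i$. If $m_i$ plant transitions follow the freezing of $i$, then $P_i(s_i)=P_i(s_{-m_i})$. By (3), $m_i\le N_i$.

($\Leftarrow$) Choose $m_i\le\min\{N_i,|s|\}$ with $P_i(s_i)=P_i(s_{-m_i})$. Execute $s$, and let component $i$ follow $s_i$ as in Proposition 1. Freeze it when $s_{-m_i}$ has been spelled and $s_i$ has been completed. Exactly $m_i$ plant transitions follow, so the path is timely. ∎

The part of $V$ with $F=\emptyset$ is the $M$-machine. By the same argument without freezing, its reachable tuples form the set

$$\Xi=\{(\delta_H(u),\delta_H(u_1),\dots,\delta_H(u_\kappa)): u,u_i\in\mathcal L(H),\ P_i(u_i)=P_i(u)\text{ for all }i\}.$$

Our last construction shares only $\Xi$ among the events, and so avoids the $2^\kappa$ choices of $F$. For $i\in J_\sigma$, obtain $V_\sigma^i$ from $V_{\sigma,J_\sigma\setminus\{i\}}$ by adding a new initial state. For each $(q,q_1,\dots,q_\kappa)\in\Xi$ with $q_i\in A_{\sigma,i}$, add a transition of length $0$ and deadline $N_i$ from the new state to $(q,(q_j)_{j\in J_\sigma\setminus\{i\}})$. The bad states are unchanged.

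**Proposition 4.** *Let $J_\sigma\ne\emptyset$. A $(\sigma,J_\sigma)$-conflict exists iff, for some $i\in J_\sigma$, a timely path of $V_\sigma^i$ ends in a bad state.*

*Proof.* ($\Leftarrow$) Let the first transition come from a tuple of $\Xi$ given by strings $u,u_1,\dots,u_\kappa$, and let the rest of the path spell $v$. Then $|v|\le N_i$. In $V_{\sigma,J_\sigma\setminus\{i\}}$, the target of that first transition is reached by a path that spells $u$ and has only infinite deadlines. Appending the rest of the given path yields a timely path. By Proposition 1, $uv$ is a $(\sigma,J_\sigma\setminus\{i\})$-conflict. Moreover, $(u_i,|v|)$ is a witness for $i$.

($\Rightarrow$) Let $s$ be a conflict. For each $j\in J_\sigma$, choose a witness $(s_j,m_j)$ with $m_j$ as large as possible. Choose $i\in J_\sigma$ maximizing $m_i$, and put $u=s_{-m_i}$.

Consider the path constructed in Proposition 1 for $J_\sigma\setminus\{i\}$. If component $j$ is first held when $m$ events remain, the string it has followed forms a witness with $m$. Hence $m\le m_j\le m_i$.

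Cut the path immediately before its last $m_i$ plant transitions, or at its end if $m_i=0$. No component has been held before the cut, so each component $j$ has followed a string $u_j$ with $P_j(u_j)=P_j(u)$. Set $u_i=s_i$, and set $u_j=u$ for $j\in I_\kappa\setminus J_\sigma$. These strings give a tuple of $\Xi$, and hence an initial transition of $V_\sigma^i$ to the state at the cut. The remaining path has length $m_i\le N_i$, so the resulting path of $V_\sigma^i$ is timely. ∎

**Theorem 1.** *The following statements are equivalent.*

1. *$\mathcal L(H)$ is not delay coobservable.*
2. *For some $\sigma\in\Sigma_c'$, a timely path of $V_{\sigma,J_\sigma}$ ends in a bad state.*
3. *For some $\sigma\in\Sigma_c'$, a timely path of $V$ ends in a state $(q,q_1,\dots,q_\kappa,I_\kappa)$ with $q\in B_\sigma$ and $q_i\in A_{\sigma,i}$ for all $i\in J_\sigma$.*
4. *For some $\sigma\in\Sigma_c'$, either $J_\sigma=\emptyset$ and $B_\sigma\ne\emptyset$, or a timely path of some $V_\sigma^i$ ends in a bad state.*

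*Proof.* If $\sigma\in\Sigma_c\setminus\Sigma_c'$, all sets $A_{\sigma,i}$ are empty while $I^c(\sigma)$ is not. Such an event has no $(\sigma,I^c(\sigma))$-conflict. By (1), $N_i\ge r^{\kappa+1}$ for every $i>\kappa$. Lemma 1 and Proposition 2 therefore show that statement 1 holds iff a $(\sigma,J_\sigma)$-conflict exists for some $\sigma\in\Sigma_c'$.

This is equivalent to statements 2, 3, and 4 by Propositions 1, 3, and 4, respectively. For statement 3, take $s_i=s$ when $i\in I_\kappa\setminus J_\sigma$. For statement 4, accessibility of $H$ implies that a $(\sigma,\emptyset)$-conflict exists iff $B_\sigma\ne\emptyset$. ∎

## IV. Computational Complexity

As in [8], we charge unit cost for generating and processing a verifier transition. We do not count reading the input and sorting the $n$ delay bounds, which may be given in binary. The bounds that the search uses are smaller than $r^\kappa$, so they need no more bits than a verifier state.

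**Theorem 2.** *Delay coobservability can be decided in time (2). In particular, for all delay bounds, it can be decided in time*

- *$O(n|\Sigma_c||\Sigma|r^{n+1})$ in general;*
- *$O(n|\Sigma|r^{n+1})$ if $n|\Sigma_c|\le r$;*
- *$O(|\Sigma|r^{\kappa+1})$, and hence $O(|\Sigma|r^{n+1})$, if $n$ is fixed.*

*Proof.* The set $\Sigma_c'$ and all sets $B_\sigma$ are found in time $O(|\Sigma|r)$. If $\kappa=0$, they decide statement 4 of Theorem 1.

Let $\kappa\ge1$. The underlying simple digraph of $H$ has at most $r^2$ edges. One backward breadth-first search per event gives all $h_\sigma$ in time $O(|\Sigma|r^2)$. By Lemma 2, it remains to bound the sizes of the verifiers in the three tests of Theorem 1.

Statement 2 uses at most $|\Sigma_c|$ verifiers. Each has at most $r^{\kappa+1}$ states and $(2\kappa+1)|\Sigma|$ transitions per state.

Statement 3 uses one verifier with $2^\kappa r^{\kappa+1}$ states and at most $(\kappa+1)|\Sigma|+\kappa$ transitions per state. Checking its fully frozen states against all events costs $O(\kappa|\Sigma_c|r^{\kappa+1})$.

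Statement 4 uses $\Xi$, which is found in time $O(\kappa|\Sigma|r^{\kappa+1})$, and at most $\kappa|\Sigma_c|$ verifiers. Each is built and searched in time $O(r^{\kappa+1}+\kappa|\Sigma|r^\kappa)$. The total is $O\big(\kappa|\Sigma|r^{\kappa+1}(1+\kappa|\Sigma_c|/r)\big)$.

Running the test with the smallest of these bounds gives (2). ∎

Table I compares the results. The entry for [7] is taken from the analysis in [8].

**Table I.** Orders of the worst-case running times, with $N=\max_iN_i$.

| Approach | Time |
|---|---|
| [7] | $n\lvert\Sigma\rvert^{N+1}r^{n+1}\prod_i(N_i+1)$ |
| [8] | $n\lvert\Sigma\rvert^{2}r^{n+1}(N+1)^2$ |
| Theorem 2, any $n$ | $\mu(\kappa+1)\lvert\Sigma\rvert r^{\kappa+1}$ |
| Theorem 2, fixed $n$ | $\lvert\Sigma\rvert r^{\kappa+1}$ |

We next ask whether the exponent $\kappa+1$ can be lowered. Reductions from automata intersection are known for coobservability and codiagnosability without delays [4], [12]. The following lemma adapts that idea to delays.

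**Lemma 3.** *Let $R_0,\dots,R_n$ be deterministic automata over an alphabet $\Lambda$, with $z$ states in total. One can construct in time $O((z+n)(|\Lambda|+n))$ an instance with $r\le z+1$, $|\Sigma|=|\Lambda|+n+2$, and one controllable event, having the following property. For every $N_1,\dots,N_n$, delay coobservability fails iff*

$$(\exists w\in\mathcal L_m(R_0))(\forall i\in I)\ \ w_{-N_i}\in\mathcal L(R_i).\tag{5}$$

*Proof.* Take new events $\tau_0,\dots,\tau_n,\sigma$. The automaton $H$ consists of the accessible parts of the $R_i$ and a new initial state, from which $\tau_i$ leads to the initial state of $R_i$. Add a self-loop $\sigma$ at every state of $R_1,\dots,R_n$. To obtain $G$, add one state, entered by $\sigma$ from the marked states of $R_0$. Supervisor $i$ controls only $\sigma$ and observes all events except $\tau_0$ and $\tau_i$.

The event $\sigma$ must be disabled exactly after the strings $s=\tau_0w$ with $w\in\mathcal L_m(R_0)$. For these, $\Theta_i(s)=\{w_{-m}:m\le N_i\}$. If $w_{-N_i}\in\mathcal L(R_i)$, then $t=\tau_iw_{-N_i}$ satisfies $t\sigma\in\mathcal L(H)$ and $\Theta_i(s)\cap\Theta_i(t)\ne\emptyset$.

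Conversely, let $t\sigma\in\mathcal L(H)$ and $w_{-m}\in\Theta_i(t)$ with $m\le N_i$. Then $t=\tau_jv$ with $j\ge1$, and $w_{-m}$ is a prefix of $P_i(t)$. Either $w_{-m}=\varepsilon$, or $j=i$ and $w_{-m}$ is a prefix of $v$ containing no $\sigma$. In both cases $w_{-m}\in\mathcal L(R_i)$, and so is its prefix $w_{-N_i}$. ∎

To force long strings with few states, we use the standard device of counting modulo coprime numbers. For an integer $\rho\ge1$, put

$$p_i=1+(i+1)\,n!\,\rho\quad(0\le i<n),\qquad \Pi_j=p_0\cdots p_{j-1}\ge\rho^j.\tag{6}$$

For fixed $n$, each $p_i$ is $O(\rho)$. The $p_i$ are pairwise coprime. Indeed, a prime dividing $p_i$ and $p_j$, with $i<j$, divides $(j-i)n!\rho$. It therefore divides $n!\rho$, and hence divides $1$.

**Theorem 3.** *Fix $1\le k\le n$. Given deterministic automata $C_0,\dots,C_k$ over $\Delta$ with at most $\rho$ states each, one can construct in time $O(|\Delta|\rho)$ an instance with $n$ supervisors, $r=O(\rho)$, $|\Sigma|=|\Delta|+n+4$, and one controllable event, having the following property. Whenever $N_j<\rho^j$ for all $j\le k$, it is delay coobservable iff $\bigcap_{i=0}^k\mathcal L_m(C_i)=\emptyset$.*

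*Proof.* Take new events $\alpha$ and $\#$. Let $R_0$ mark exactly the strings

$$w=v\,\#\alpha^{t_k}\,\#\alpha^{t_{k-1}}\cdots\#\alpha^{t_1}$$

in which $v\in\mathcal L_m(C_0)$ and each $t_j$ is a positive multiple of $p_0$. Let $w^{(i)}$ be the prefix of $w$ ending with the $\#$ just before $\alpha^{t_i}$.

For $1\le i\le k$, the automaton $R_i$ runs $C_i$ on $v$ and allows the first $\#$ only in a marked state. It then counts each of $t_k,\dots,t_{i+1}$ modulo $p_i$, and allows the following $\#$ only if the count is zero. After $w^{(i)}$ it allows every string. For $i>k$, $R_i$ allows every string from the start. Each automaton has $O(\rho)$ states. We apply Lemma 3.

If $v$ belongs to the intersection, take every $t_j=\Pi_k$. Then $w\in\mathcal L_m(R_0)$ and $w\in\mathcal L(R_i)$ for all $i$, so (5) holds.

Conversely, let $w$ satisfy (5). We show by induction on $i\le k$ that $w^{(i)}\in\mathcal L(R_i)$. By the induction hypothesis and the definition of $R_0$, the number $t_i$ is a positive multiple of each of $p_0,\dots,p_{i-1}$. Thus $t_i\ge\rho^i>N_i$, and $w^{(i)}$ is a prefix of $w_{-N_i}\in\mathcal L(R_i)$. This completes the induction. In particular, each $R_i$ with $i\le k$ allows $v\#$, so $v$ belongs to the intersection. ∎

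**Corollary 1.** *Fix $n$ and rationals $0\le\theta_1\le\dots\le\theta_n$ with $\theta_1<1$. Let $k$ be the largest index such that $\theta_j<j$ for all $j\le k$. Instances with $r\ge2$, $n+6$ events, and $N_j=\lfloor r^{\theta_j}\rfloor$ can be decided in time $O(r^{k+1})$. If they can be decided in time $O(r^{k+1-\eta})$ for some $0<\eta\le1$, then intersection emptiness of $k+1$ deterministic $\rho$-state automata over two letters can be decided in time $O(\rho^{k+1-\eta})$.*

*Proof.* These instances have $\kappa=k$, so Theorem 2 gives the first assertion. In Theorem 3 we have $r=O(\rho)$. Hence $\lfloor r^{\theta_j}\rfloor<\rho^j$ for all $j\le k$ once $\rho$ is large, which gives the second. ∎

**Remark 2.** Corollary 1 is a relative statement and not an unconditional lower bound. We know of no algorithm that improves the exponent of the product construction for this intersection problem. Consequences of such an algorithm are discussed in [13], [14].

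## V. Application in Network Design

A network designer needs to know which delay bounds are acceptable. Call $(N_1,\dots,N_n)\in\mathbb N^n$, not necessarily sorted, *intolerable* if delay coobservability fails for it. Since $\Theta_i(s)$ grows with $N_i$, the intolerable vectors form an upward-closed set. We call its minimal elements *corners*. A vector is tolerable iff it dominates no corner, so the list of corners answers the verification problem for all delays at once. Example 1 has the single corner $(2,3)$.

**Theorem 4.** *Let $r\ge2$.*

1. *The $j$th smallest entry of every corner is less than $r^j$, and there are at most $n!\,r^{n(n-1)/2}$ corners.*
2. *For fixed $n$, all corners can be listed in time $O(|\Sigma|r^{n(n+1)/2+1}\log r)$.*
3. *For each fixed $n\ge2$, there are instances with arbitrarily large $r$, $n+5$ events, and one controllable event that have $\Omega(r^{n(n-1)/2})$ corners.*

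*Proof.* 1) Number the supervisors so that a given corner is sorted, and suppose that $N_j\ge r^j$. Some $\sigma\in\Sigma_c'$ has a $(\sigma,I^c(\sigma))$-conflict. This is also a $(\sigma,J)$-conflict for $J=I^c(\sigma)\cap\{1,\dots,j-1\}$, and it remains one when $N_j,\dots,N_n$ are lowered to $r^j-1$. By Proposition 2 and Lemma 1, the lowered vector is intolerable. This contradicts minimality.

Two corners cannot differ in only one coordinate. A corner is therefore determined by an ordering of its coordinates and its $n-1$ smallest entries. There are at most $n!\,r\cdot r^2\cdots r^{n-1}$ such choices.

2) For each choice, use binary search in $\{0,\dots,r^n-1\}$ to find the least intolerable value of the remaining entry, if there is one. Keep the resulting vector if decreasing any positive entry by one makes it tolerable. This takes $O(r^{n(n-1)/2}\log r)$ applications of Theorem 2.

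3) Use the numbers (6), and consider the strings

$$w=z_{n-1}\cdots z_1,\qquad z_j=\alpha^{2x_j}\beta\,\alpha^{y_j}\#,\qquad x_j\ge1,\ y_j\ge0.$$

Let $R_0$ mark those in which $p_0$ divides every $x_j+y_j$. For $1\le i<n$, the automaton $R_i$ reads $z_{n-1},\dots,z_{i+1}$. It allows the closing $\#$ of each such block $z_j$ only if $p_i$ divides $x_j+y_j$. After these tests it allows only $\alpha$. The automaton $R_n$ has no transitions. Lemma 3 gives an instance with $r=\Theta(\rho)$ and $n+5$ events.

For $w\in\mathcal L_m(R_0)$, let $\nu_i(w)$ be the least $m$ with $w_{-m}\in\mathcal L(R_i)$. By (5), the corners are the minimal vectors among the $\nu(w)=(\nu_1(w),\dots,\nu_n(w))$. Call $w$ *canonical* if $x_j+y_j=\Pi_j$ for all $j$.

**Claim 1.** *If $w$ is canonical, $w'\in\mathcal L_m(R_0)$, and $\nu(w')\le\nu(w)$ componentwise, then $w'=w$.*

The claim is proved in the Appendix. It shows that distinct canonical strings give distinct corners. There are $\Pi_1\cdots\Pi_{n-1}\ge\rho^{n(n-1)/2}$ canonical strings. ∎

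## VI. Decentralized Networked Fault Diagnosis

### A. Delay $K$-codiagnosability

Assume that $\mathcal L(G)$ is live, meaning that each of its strings has a proper extension in it. The indices $i\in I$ now denote diagnosing agents. Let $E_1,\dots,E_f\subseteq\Sigma$ be disjoint fault types, and let $K\in\mathbb N$.

**Definition 2** ([8]). $\mathcal L(G)$ is *delay $K$-codiagnosable* if the following holds for every fault type $E$. Whenever $st\in\mathcal L(G)$, the last event of $s$ lies in $E$, and $|t|\ge K$, there is an $i\in I$ such that every $u\in\mathcal L(G)$ with $\Theta_i(u)\cap\Theta_i(st)\ne\emptyset$ contains an event of $E$.

In [8], this property is reduced to delay coobservability by attaching to the plant a counter up to $K$ for each fault type. The enlarged number of states is then raised to the power $n+1$. We avoid these counters.

### B. Verification

The proof combines Algorithm 1 before the fault with a longest-path computation after it. Obtaining the diagnosis delay from the paths of a verifier is familiar in the delay-free case [15].

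**Theorem 5.** *For live $\mathcal L(G)$, delay $K$-codiagnosability can be decided in time $O(f\,2^nn|\Sigma||Q|^{n+1})$, for all $K$ and $N_1,\dots,N_n$.*

*Proof.* We treat one fault type $E$. Let $G_0$ be $G$ without its $E$-transitions, and put $L_i=P_i(\mathcal L(G_0))$. This language is prefix-closed and equals the union of the sets $\Theta_i(u)$ over $u\in\mathcal L(G_0)$. Agent $i$ therefore fails the condition of Definition 2 at $st$ iff $P_i((st)_{-N_i})\in L_i$. Failure is preserved when $t$ is shortened, so it suffices to consider $|t|=K$.

Let $I^-=\{i:N_i>K\}$. A violation exists iff there is a string $st\in\mathcal L(G)$, with $s$ ending in $E$, such that:

- (a) for $i\in I^-$, we have $P_i(s_{-(N_i-K)})\in L_i$;
- (b) for $i\notin I^-$, the string $t$ has a prefix $t_i$ of length $K-N_i$ with $P_i(st_i)\in L_i$.

No further condition on $|t|$ is needed, since liveness lets us cut or extend $t$ to length $K$.

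Construct $V$ with all $n$ agents, running its first component in $G$ and the others in $G_0$.

In the first phase, allow freezing only for $i\in I^-$, with deadline $N_i-K$. Add a bit that records whether the last plant event lies in $E$. Run Algorithm 1, and let $Y$ be the set of visited states with $F=I^-$ and the bit set. By the proof of Proposition 3 and prefix closure, the unfrozen parts of these states are exactly the tuples reached by strings $s$ and $(u_i)_{i\notin I^-}$ such that $s$ ends in $E$, (a) holds, $u_i\in\mathcal L(G_0)$, and $P_i(u_i)=P_i(s)$.

In the second phase, ignore the bit and the deadlines, and allow all freezing transitions. Call a path from $Y$ *admissible* if each $i\notin I^-$ that it freezes is frozen after at least $K-N_i$ plant transitions. Such a freezing certifies $P_i(st')\in L_i$ for a prefix $t'$ of the spelled string with $|t'|\ge K-N_i$, which implies (b) for $i$. Conversely, given (a) and (b), component $i\notin I^-$ can follow a string of $G_0$ with projection $P_i(st_i)$ through both phases and be frozen after $t_i$. Thus a violation exists iff an admissible path reaches a state with $F=I$.

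Let $g(x)$ be the supremum of the number of plant transitions on admissible paths to $x$, with $g(x)=-\infty$ if there is no such path. Freezing transitions lie on no cycle, so moves within a strongly connected component are unrestricted. Process these components in topological order. For each one, let $g_0$ be the maximum of the following values, or $-\infty$ if there are none:

- $0$, if the component meets $Y$;
- $g(x)+c(a)$ for each transition $a$ entering it from an outside state $x$, omitting a transition that freezes $i$ when $g(x)<K-N_i$.

If $g_0>-\infty$ and the component contains a plant transition, then $g=\infty$ on it. Otherwise $g=g_0$ on it. A violation exists iff $g(x)>-\infty$ for some $x$ with $F=I$.

Both phases are linear in the size of the verifier, which is $O(2^nn|\Sigma||Q|^{n+1})$. ∎

## VII. Conclusion

Replacing event counters by deadlines gives a test for delay coobservability whose time bound does not grow with the delays. For a fixed number of supervisors, it takes time $O(|\Sigma|r^{\kappa+1})$ with $\kappa\le n$, compared with $O(|\Sigma|^2r^{n+1}(N+1)^2)$ in [8]. For the delay profiles of Corollary 1, a smaller exponent would improve automata intersection. For fixed $n$, we also determined the worst-case order of the number of corners of the tolerable region. The same search removes $K$ and the delays from the cost of testing delay $K$-codiagnosability.

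Two questions remain open. One is whether the factor $\mu$ in (2) can be removed when $n$ and $|\Sigma_c|$ are both large. The other is whether the corners can be listed in time proportional to their worst-case number.

## Appendix

### Proof of Claim 1

Put $T_j=|z_j\cdots z_1|$ and $T_0=0$. Primes denote the corresponding quantities for $w'$.

For any string marked by $R_0$, we have $\nu_n=T_{n-1}$. Let $j<n$. If $R_j$ passes all its divisibility tests, it stops at the $\beta$ of $z_j$, so $\nu_j=y_j+2+T_{j-1}$. Otherwise it stops before $z_j$ begins, and $\nu_j>T_j$. The canonical string $w$ passes all tests, because $p_i$ divides $\Pi_j$ whenever $i<j$.

We prove by induction on $j=1,\dots,n-1$ that

- (i) $x_j'+y_j'\ge\Pi_j$;
- (ii) $R_j$ passes all its tests on $w'$;
- (iii) $y_j'\le y_j$.

Since $|z_j'|=2(x_j'+y_j')-y_j'+2$, statements (i) and (iii) imply $|z_j'|\ge|z_j|$, with equality only if $z_j'=z_j$.

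Assume the three statements for all indices below $j$. Then $T_{j-1}'\ge T_{j-1}$. The tests of $R_0,\dots,R_{j-1}$ show that $x_j'+y_j'$ is a positive multiple of $\Pi_j$, which gives (i). Since $y_j<\Pi_j$,

$$T_j'\ge\Pi_j+2+T_{j-1}>y_j+2+T_{j-1}=\nu_j(w)\ge\nu_j(w').$$

This gives (ii). Consequently,

$$y_j'+2+T_{j-1}'=\nu_j(w')\le y_j+2+T_{j-1},$$

which gives (iii) and completes the induction.

Every block of $w'$ is thus at least as long as the corresponding block of $w$. But $|w'|=\nu_n(w')\le\nu_n(w)=|w|$. Hence all corresponding blocks have equal length, and $w'=w$. ∎
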